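# Sharp Last-Iterate Rates for the PDHG Algorithm throughout Its Region of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *primal-dual hybrid gradient* (PDHG) algorithm is a standard solver for the generalized Lasso and related saddle-point problems. Li and Shi showed that its last squared step is $O(1/N)$ and that, under strong convexity, the averaged primal iterate has squared error $O(1/N)$. They require extrapolation parameter $\theta=1$ and step sizes with $\tau\sigma\|F\|^2\le1$. We determine the worst-case order of the last squared step for every $\theta>0$ and every step-size product below the convergence threshold. It is $N^{-2}+N^{-1}\exp(-\Theta(\nu N))$, where $\nu\in[0,1]$ measures the regularity of just one component of the objective. Thus the rate $O(1/N)$ holds throughout this region. It improves to $O(1/N^2)$ if one component is strongly convex, or if one is smooth and the coupling has the appropriate full rank. In the strongly convex setting of Li and Shi, we also find the exact leading constant and replace the averaged iterate by the last one.

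## 1. Introduction

Many estimation problems seek a signal that becomes sparse after a linear transformation. Total-variation denoising and trend filtering are two examples, and both are instances of the generalized Lasso [Tibshirani and Taylor, 2011],
$$\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|Fx\|_1 .$$
More generally, let $f$ and $g$ be proper closed convex functions. Conjugating $g$ turns the minimization of $f(x)+g(Fx)$ into
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\ \Phi(x,y):=f(x)+\langle Fx,y\rangle-g^\star(y).$$
With step sizes $\tau,\sigma>0$ and extrapolation parameter $\theta$, the PDHG algorithm of Chambolle and Pock [2011] reads
$$
\begin{aligned}
x_{k+1}&=\operatorname{prox}_{\tau f}(x_k-\tau F^\top y_k),\\
y_{k+1}&=\operatorname{prox}_{\sigma g^\star}\big(y_k+\sigma F(x_{k+1}+\theta(x_{k+1}-x_k))\big).
\end{aligned}\tag{1.1}
$$
The choice $\theta=0$ is the proximal Arrow–Hurwicz algorithm, which can cycle [He, You and Yuan, 2014]. For $z=(x,y)$ we write
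$$\|z\|^2=\tau^{-1}\|x\|^2+\sigma^{-1}\|y\|^2,\qquad \|z\|_P^2=\|z\|^2-2\langle Fx,y\rangle .$$

Let $z^\star$ be a saddle point. For $\theta=1$ and $\tau\sigma\|F\|^2\le1$, Li and Shi [2024, Theorems 5.1, 6.2 and 4.4] proved
$$\|z_N-z_{N-1}\|_P^2\le\frac{\|z_0-z^\star\|_P^2}{N},\qquad \mu\Big\|\frac1N\sum_{k=1}^Nx_k-x^\star\Big\|^2\le\frac{\|z_0-z^\star\|_P^2}{N}.\tag{1.2}$$
The second bound assumes that $\tau=\sigma$ and that $f$ is smooth and $\mu$-strongly convex. In this range PDHG is a proximal point method [He and Yuan, 2012]. A related last-iterate bound is due to Lu and Yang [2022], and the tight proximal point constant to Gu and Yang [2020].

The algorithm converges on a much larger set of parameters. For $\theta=1$ it suffices that $\tau\sigma\|F\|^2<4/3$ [Li and Yan, 2022]. Sublinear residual estimates in that range appear in [Ma et al., 2023]. For semidefinite programs, Jiang [2026] shows that the iteration remains averaged there in a modified metric. Banert et al. [2023] proved convergence for $\theta>1/2$, and Upadhyaya [2026] for $0<\theta\le1/2$, under the conditions recalled in Theorem 2.2. Their Lyapunov inequalities give rates for the averaged and the best iterates. We know of no last-iterate rate for general convex problems when $\theta\ne1$.

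Faster rates are known for Douglas–Rachford splitting, which corresponds to $F=I$ and $\theta=\tau\sigma=1$. With one $L$-smooth term and step size below about $1.247/L$, Davis and Yin [2017] obtained squared residual $o(1/N^2)$. Liu and Hu [2026] found the sharp objective bound for $N\ge2$ and step sizes up to $15/(7L)$. The accelerated variant of Chambolle and Pock [2011] also exploits strong convexity, but it changes the step sizes according to the modulus. Here the parameters stay constant, and we answer two questions.

> - Does the last-iterate rate in (1.2) hold for all parameters below the convergence threshold?
> - What is the true rate when one component of the objective is strongly convex or smooth?

### 1.1 Unequal $x$-correction and $y$-correction

For smooth data and $\tau=\sigma=s$, the high-resolution system of Li and Shi, written for general $\theta$, is
$$\dot X-sF^\top\dot Y=-\nabla_x\Phi,\qquad \dot Y-\theta sF\dot X=\nabla_y\Phi .$$
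We use it only as motivation. When $\theta=1$, the two corrections form a symmetric matrix, and the velocity decreases in the associated norm. When $\theta\neq1$, the same computation leaves a multiple of $\langle F\ddot X,\dot Y\rangle$, which has no sign. We deal with this by comparing each iterate with a window of earlier and later iterates.

The system also satisfies
$$\tfrac{d}{dt}\Phi(X,Y)=\|\dot Y\|^2-\|\dot X\|^2+(1-\theta)s\langle F\dot X,\dot Y\rangle .$$
The two velocities are therefore tied together, so damping one block also controls the other. A discrete version of this identity yields the rate $O(1/N^2)$.

### 1.2 Overview of contributions

Let $\chi_*(\theta)$ be the convergence threshold for $\tau\sigma\|F\|^2$ (Definition 2.1). It equals $4/(1+2\theta)$ when $\theta>1/2$. Suppose that $\theta>0$ and $\tau\sigma\|F\|^2\le\chi<\chi_*(\theta)$.

1. Our main result, Theorem 6.3, states that
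$$\|z_N-z_{N-1}\|^2\le C\Big(\frac1{N^2}+\frac{\exp(-c\nu N)}{N}\Big)\|z_0-z^\star\|^2,$$
where $c,C>0$ depend only on $\theta$ and $\chi$. One may always take $\nu=0$. If $f$ is $\mu$-strongly convex, one may take $\nu=\min\{1,\tau\mu\}$. Some $\nu>0$ is also available whenever $f$ is smooth and $F$ has full row rank. Both terms are necessary, and no rate holds above $\chi_*(\theta)$ (Theorem 6.5).

2. The step length is monotone up to a constant factor: $\|z_N-z_{N-1}\|\le C\|z_n-z_{n-1}\|$ for all $N\ge n\ge1$ (Theorem 5.1).

3. For $\theta=1$, $\tau\sigma\|F\|^2\le1$ and $\mu$-strongly convex $f$, Theorem 6.4 gives explicit bounds. They improve (1.2) to
$$\|z_N-z_{N-1}\|_P^2\le\frac{1+o(1)}{N^2}\|z_0-z^\star\|_P^2,\qquad \mu\|x_N-x^\star\|^2\le\frac{1+o(1)}{2N}\|z_0-z^\star\|_P^2 .$$
Smoothness is not needed, and the constant $1$ in the first bound is optimal.

Several of our tools come from earlier work. The multipliers are those of Zames and Falb [1968], brought into optimization by Lessard et al. [2016]. Lemma 3.1 adapts the duality between multipliers and destabilizing orbits studied by Seiler and Carrasco [2020] and Kharitenko and Scherer [2022]. Shamir and Zhang [2013] used other iterates as comparison points to control the last one. Golowich et al. [2020] passed from best to last iterates of the optimistic gradient method by approximate monotonicity. The main new steps here are the multiplier in Theorem 3.4(ii) and its combination with the identity in Lemma 6.1.

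## 2. Preliminaries

An *instance* consists of $f,g,F,\tau,\sigma$, in any finite dimensions, for which there is a saddle point $z^\star$. This means $-F^\top y^\star\in\partial f(x^\star)$ and $Fx^\star\in\partial g^\star(y^\star)$.

**Definition 2.1.** The threshold $\chi_*(\theta)$ is the supremum of those $\chi$ for which (1.1) converges to a saddle point, from every starting point, on every instance with $\tau\sigma\|F\|^2\le\chi$.

**Theorem 2.2** (Banert et al. [2023, Theorem 2 and Section 7]; Upadhyaya [2026, Theorem 1.2]). *If $\theta>1/2$, then $\chi_*(\theta)=4/(1+2\theta)$, and at this value a scalar bilinear instance has a nonconstant orbit of period two. If $0<\theta\le1/2$, then*
$$\chi_*(\theta)\ge\frac{4\theta(2-\theta)}{1-2\theta+9\theta^2-4\theta^3}.$$

**Definition 2.3.** Let $0\le\nu\le1$. An instance is *$\nu$-damped* if at least one of the following holds:

- (a) $f$ is $(\nu/\tau)$-strongly convex;
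- (b) $g^\star$ is $(\nu/\sigma)$-strongly convex;
- (c) $f$ is $L$-smooth and $\tau\sigma FF^\top\succeq\nu(1+\tau L)I$;
- (d) $g^\star$ is $L$-smooth and $\tau\sigma F^\top F\succeq\nu(1+\sigma L)I$.

Every instance is $0$-damped.

**Standing assumptions.** We fix $\theta>0$ and $0<\chi<\chi_*(\theta)$, and consider instances with $\tau\sigma\|F\|^2\le\chi$. Put $\kappa=\sqrt\chi$ and fix $\kappa'$ with $\kappa<\kappa'<\sqrt{\chi_*(\theta)}$. The letters $c,C$ denote positive constants that depend only on $\theta$ and $\chi$ and may change between occurrences.

**Normalization.** Substitute $x=x^\star+\sqrt\tau\,x'$ and $y=y^\star+\sqrt\sigma\,y'$. Replace $f$ and $g^\star$ by
$$f(x)-f(x^\star)+\langle F^\top y^\star,x-x^\star\rangle,\qquad g^\star(y)-g^\star(y^\star)-\langle Fx^\star,y-y^\star\rangle .$$
Call these functions of the new variables $f$ and $h$, and drop the primes. Both are nonnegative and vanish at $0$. The step sizes become $1$, the saddle point becomes $0$, the norm $\|z\|$ becomes Euclidean, and the coupling becomes $K=\sqrt{\tau\sigma}F$ with $\|K\|\le\kappa$. All proofs use these variables.

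For an arbitrary sequence $z$, write $\Delta z_k=z_k-z_{k-1}$ and define
$$s_k=(p_k,q_k):=(-K^\top y_k,\,Kx_k)-P\Delta z_k,\qquad P=\begin{pmatrix}I&-K^\top\\-\theta K&I\end{pmatrix}.\tag{2.1}$$
The sequence is an orbit of (1.1) exactly when $p_k\in\partial f(x_k)$ and $q_k\in\partial h(y_k)$ for all $k\ge1$. In particular, $C\|\Delta z_k\|$ bounds the residual of the optimality conditions at $z_k$. Set
$$m_k=\langle s_k,z_k\rangle=-\langle P\Delta z_k,z_k\rangle,\qquad m_k'=\langle\Delta s_k,\Delta z_k\rangle .$$
Since (2.1) is linear, $m_k'$ is the quantity $m_k$ computed for the sequence $\Delta z$. We call a sequence *dissipative* if $\langle p_k,x_k\rangle\ge0$ and $\langle q_k,y_k\rangle\ge0$ wherever these are defined.

**Lemma 2.4.** *If $z$ is an orbit, then $z$ and $\Delta z$ are dissipative, and*
$$0\le f(x_k)+h(y_k)\le m_k,\qquad \|z_k\|\le C\|z_{k-1}\|,\qquad\|\Delta z_{k+1}\|\le C\|\Delta z_k\|\qquad(k\ge1).$$
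*Every dissipative sequence satisfies $m_k+|\langle Kx_k,y_k\rangle|\le C\|z_k\|\|\Delta z_k\|$.*

*Proof.* Dissipativity and the first inequality follow from convexity, since $0$ minimizes $f$ and $h$. The iteration map is $C$-Lipschitz and fixes $0$, which gives the next two inequalities. The bound on $m_k$ is immediate from its definition. Finally, (2.1) gives
$$
\begin{aligned}
\langle Kx_k,y_k\rangle&=-\langle p_k,x_k\rangle-\langle\Delta x_k-K^\top\Delta y_k,x_k\rangle\\
&=\langle q_k,y_k\rangle+\langle\Delta y_k-\theta K\Delta x_k,y_k\rangle .
\end{aligned}\tag{2.2}
$$
The first line bounds $\langle Kx_k,y_k\rangle$ from above and the second from below. ∎

## 3. Perspective from the frequency domain

In this section we construct the weights with which the convexity inequalities will be combined. We first express the required property as positivity of a $2\times2$ matrix on the unit circle $\mathbb T$. We then obtain weights from the absence of periodic orbits, and finally make them finitely supported.

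### 3.1 Multipliers and their symbols

A *multiplier* is a series $a(w)=\sum_{j\in\mathbb Z}a_jw^j$ on $\mathbb T$ with real, absolutely summable coefficients. It acts on sequences by $(ax)_k=\sum_ja_jx_{k-j}$. It is *Zames–Falb* (ZF) if $a(1)\ge0$ and $a_j\le0$ for $j\ne0$. A pair $M=(a,b)$ is ZF if both components are. We write $\|\cdot\|_1$ for the sum of the absolute values of all coefficients, and put
$$e_j=2-w^j-w^{-j}=|1-w^j|^2,\qquad e=e_1 .$$

To a pair $M$ we attach the quadratic form
$$\mathcal I_k^M(z)=\langle p_k,(ax)_k\rangle+\langle q_k,(by)_k\rangle$$
and the symbols
$$\alpha=2\operatorname{Re}\big(\bar a(1-w)\big),\qquad\beta=2\operatorname{Re}\big(\bar b(1-w)\big),\qquad\gamma=a\bar w-\bar b(1+\theta-\theta w).$$
For a finitely supported sequence let $\hat x=\sum_kx_kw^k$, and similarly for the other variables. By (2.1),
$$\hat p=-(1-w)\hat x-wK^\top\hat y,\qquad \hat q=-(1-w)\hat y+(1+\theta-\theta w)K\hat x .$$
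Parseval's identity, with normalized measure on $\mathbb T$, gives
$$-2\sum_k\mathcal I_k^M(z)=\int_{\mathbb T}\Big(\alpha\|\hat x\|^2+\beta\|\hat y\|^2+2\operatorname{Re}(\gamma\,\hat y^*K\hat x)\Big).\tag{3.1}$$
Accordingly, define
$$H_M=\begin{pmatrix}\alpha&\kappa\bar\gamma\\\kappa\gamma&\beta\end{pmatrix},$$
and let $H'_M$ be the same matrix with $\kappa'$ in place of $\kappa$. These matrices are real-linear in $M$. For every real-valued multiplier $\rho$,
$$H_{\rho M}=\rho H_M,\qquad H_M=\frac\kappa{\kappa'}H'_M+\Big(1-\frac\kappa{\kappa'}\Big)\operatorname{diag}(\alpha,\beta).\tag{3.2}$$

We call $M$ *balanced* if $a$ and $b$ are Laurent polynomials with
$$a(1)=b(1),\qquad a'(1)+b'(1)=(1-\theta)a(1).$$
Reading $\bar w$ as $1/w$, these conditions say that $\gamma$ vanishes to second order at $1$. So do $\alpha$ and $\beta$, because they are symmetric and vanish at $1$. Hence, for balanced $M$,
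$$Q_M:=H_M/e$$
is a matrix of Laurent polynomials. A Taylor expansion shows that the diagonal entries of $Q_M(1)$ are $a(1)-2a'(1)$ and $b(1)-2b'(1)$.

Balanced pairs form a vector space that is closed under multiplication by real-valued polynomial multipliers. This space contains $eV$ for every polynomial pair $V$. For $\theta=1$, the pair $M=(1,1)$ corresponds to the Lyapunov analysis of Li and Shi.

### 3.2 Periodic orbits and duality

**Lemma 3.1.** *For each $n\ge2$, the set*
$$\mathcal M_n=\operatorname{conv}\{(1-w^j,0),\,(0,1-w^j):1\le j<n\}$$
*contains a pair $M_n$ with $H'_{M_n}\succ0$ at all $n$-th roots of unity other than $1$. Moreover, some nonzero ZF pair $M^\infty$ satisfies $H'_{M^\infty}\succeq0$ on $\mathbb T$.*

*Proof.* Suppose the first claim fails. By the minimax theorem, there are Hermitian matrices $X_w\succeq0$ of total trace $1$, indexed by these roots, such that
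$$\sum_w\operatorname{tr}(H'_M(w)X_w)\le0\qquad\text{for all }M\in\mathcal M_n .$$
Split the $X_w$ into matrices of rank one. This gives finitely many vectors $(\xi_i,\eta_i)\in\mathbb C^2$, each attached to a root $w_i$. Define
$$x_k=(\xi_iw_i^{-k})_i,\qquad y_k=(\eta_iw_i^{-k})_i,\qquad K=\kappa'I,$$
regarding complex coordinate space as a real Euclidean space. The computation behind (3.1), applied in each coordinate, shows that
$$-2\mathcal I_k^M(z)=\sum_w\operatorname{tr}(H'_M(w)X_w)\le0 .$$
Taking $M$ at the vertices of $\mathcal M_n$, we get $\langle p_k,x_k-x_l\rangle\ge0$ and $\langle q_k,y_k-y_l\rangle\ge0$ for all $k,l$.

Thus $z$ is an orbit when $f$ and $h$ are the indicator functions of $\operatorname{conv}\{x_k\}$ and $\operatorname{conv}\{y_k\}$. Its mean over a period is zero, so both sets contain the origin, and the origin is a saddle point. The orbit is nonzero, hence nonconstant, and periodic. This contradicts $\kappa'^2<\chi_*(\theta)$.

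For the second claim, reduce the exponents of $M_n$ modulo $n$ to the interval $(-n/2,n/2]$. Let $M^\infty$ be a coefficientwise limit along a subsequence. Its two constant coefficients sum to $1$, and it is ZF by Fatou's lemma.

Fix a $\mathbb C^2$-valued Laurent polynomial $\zeta$. For large $n$, all exponents of $\zeta^*H'_{M_n}\zeta$ have modulus less than $n$. Its integral then equals its average over the $n$-th roots of unity. This average is nonnegative, by the first claim and $H'_{M_n}(1)=0$. The integral involves only a fixed finite set of coefficients of $M_n$, so $\int\zeta^*H'_{M^\infty}\zeta\ge0$. Since $\zeta$ is arbitrary and $H'_{M^\infty}$ is continuous, the claim follows. ∎

The next two lemmas make this positivity strict.

**Lemma 3.2.** *For each $n\ge2$ there is a balanced ZF pair $M^0$ with $M^0(1)=(1,1)$ such that $Q_{M^0}$ has positive diagonal on $\mathbb T$ and is positive definite at every $n$-th root of unity.*

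*Proof.* Start from $(1,1)+tM_n$. By (3.2), for large $t$ its matrix $H$ is positive definite at the $n$-th roots other than $1$. Adding nonnegative multiples of $1-w^{\pm n}$ to either component preserves the ZF property and all values at $n$-th roots. Use such terms to arrange $a'(1)=b'(1)=(1-\theta)/2$. The pair is now balanced, and both diagonal entries of $Q(1)$ equal $\theta>0$.

Next add $(t_1e_n,t_2e_n)$ with $t_1,t_2\ge0$. This adds $t_1e_n$ and $t_2e_n$ to the diagonal of $Q$. It also adds $n^2(t_1-t_2)$ to the real number $(\gamma/e)(1)$. Choose $t_1-t_2$ to make that number zero, so that $Q(1)=\theta I$. The diagonal is already positive on the zero set of $e_n$. It is therefore positive everywhere once $t_1$ and $t_2$ are large. ∎

**Lemma 3.3.** *There is a ZF pair $M^1$ with $M^1(1)=(1,1)$ and $H_{M^1}\succeq c\,eI$ on $\mathbb T$.*

*Proof.* Let $M^\infty=(a,b)$ have symbols $\alpha,\beta,\gamma$. Then $\alpha,\beta\ge0$, and $\gamma=0$ wherever $\alpha+\beta=0$. At $w=1$ this gives $a(1)=b(1)$.

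Suppose that $\alpha+\beta$ vanishes at some $w\ne1$. At that point,
$$\bar a=\bar wa,\qquad\bar b=\bar wb,\qquad \bar wa=\bar b(1+\theta-\theta w).$$
If $w=-1$, then $a$ and $b$ are real, so both are zero. Otherwise, we have $\bar a=\bar b(1+\theta-\theta w)$ and $a=b(1+\theta-\theta w)$. Conjugating the second equation and subtracting gives $\theta\bar b(w-\bar w)=0$. Again $a=b=0$. Since
$$\operatorname{Re}a(w)=a(1)+\sum_{j\ne0}|a_j|(1-\operatorname{Re}w^j),$$
and likewise for $b$, we conclude that $M^\infty(1)=0$ and that $w^j=1$ for every exponent $j$ occurring in $M^\infty$. Some nonzero exponent then occurs, because $M^\infty\ne0$. Hence there is an $n\ge2$ such that all zeros of $\alpha+\beta$ are $n$-th roots of unity.

Take $M^0$ from Lemma 3.2 for this $n$. On an open neighborhood $U$ of the $n$-th roots we have $H_{M^0}\succeq c\,eI$. Thus $H_{M^\infty+\epsilon M^0}\succeq\epsilon c\,eI$ on $U$ for every $\epsilon>0$. Outside $U$, (3.2) gives
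$$H_{M^\infty+\epsilon M^0}\succeq(1-\kappa/\kappa')\operatorname{diag}(\alpha,\beta)+\epsilon H_{M^0}.$$
There, $\alpha+\beta$ and the diagonal entries of $H_{M^0}$ are bounded below by a positive constant. So the right side has positive diagonal and determinant at least $c\epsilon-C\epsilon^2$. For small $\epsilon$, the pair $M^1=(M^\infty+\epsilon M^0)/(a(1)+\epsilon)$ has the required properties. ∎

### 3.3 Multipliers for the iterates and for their differences

**Theorem 3.4.**

*(i) There is a balanced ZF pair $M$ with $M(1)=(1,1)$ and $Q_M\succ0$ on $\mathbb T$.*

*(ii) There is a balanced pair $W$, with components positive at $w=1$, such that $Q_W\succ0$ on $\mathbb T$ and $eW$ is ZF. In both components of $eW$, the coefficients of $w$ and $w^{-1}$ are at most $-1$.*

*Proof.* **Step 1: polynomial approximation.** Take $M^0$ and $M^1$ as above. For $0<\lambda<1$, put $\delta=(1-\lambda)^2/\lambda$ and
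$$\phi=\frac{\delta}{\delta+e}=\frac{1-\lambda}{1+\lambda}\sum_j\lambda^{|j|}w^j .$$
Define
$$M^\lambda=\phi M^0+(1-\phi)M^1=M^0+eV,\qquad V=\delta^{-1}\phi\,(M^1-M^0).$$
Near $w=1$, both $H_{M^0}$ and $H_{M^1}$ dominate $c\,eI$. Away from $w=1$, $\phi\to0$ uniformly as $\lambda\to1$. By (3.2), $H_{M^\lambda}\succeq c_1eI$ for all $\lambda$ close to $1$, with $c_1>0$ independent of $\lambda$. Equivalently, $Q_{M^0}+H_V\succeq c_1I$.

We also have $\|\phi\,(1-w^j)\|_1\le\min\{2,\,2|j|(1-\lambda)\}$. Each component of $M^1-M^0$ vanishes at $1$, so it is an absolutely summable combination of the $1-w^j$. Dominated convergence gives $\|M^\lambda-M^1\|_1\to0$.

Given $\eta>0$, take $\lambda$ close to $1$ and then truncate $V$ to a sufficiently long Laurent polynomial. This changes $H_V$ uniformly by as little as we wish. We obtain a balanced pair $M^2$ with
$$M^2(1)=(1,1),\qquad Q_{M^2}\succeq\tfrac12c_1I,\qquad\|M^2-M^1\|_1\le\eta .$$

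**Step 2: restoring the signs.** Write $(1-\theta)/2=l+t$ with $l\in\mathbb Z$ and $0\le t<1$. Let $E$ be the pair whose components both equal $(1-t)w^l+tw^{l+1}$. It is balanced, has nonnegative coefficients, and satisfies $E(1)=(1,1)$. For $j\ne0$, set
$$G^j=2M^0-(w^{j-l}+w^{l-j})E .$$
This pair is balanced and ZF, and it vanishes at $1$. Its coefficients of $w^j$ are at most $-(1-t)$. By (3.2), $Q_{G^j}$ is bounded uniformly in $j$.

For $j\neq0$, let $\eta_j$ be the sum of the positive parts of the two coefficients of $w^j$ in $M^2$. Increase $\eta_j$ by $\eta$ if $j\in\{l,l+1\}$. Only finitely many $\eta_j$ are nonzero, and $\sum\eta_j\le3\eta$ because $M^1$ is ZF. For small $\eta$, the pair
$$M=M^2+(1-t)^{-1}\sum_{j\ne0}\eta_jG^j$$
satisfies (i). In addition, its coefficients at the exponents in $\{l,l+1\}\setminus\{0\}$ are strictly negative.

**Step 3: the second pair.** Choose $D\ge|l|+1$ so that the exponents of $M$ lie in $[-D,D]$. Put $\Gamma=\|M\|_1/(1-t)$. For an integer $J>4D$, define
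$$\rho=\sum_{j=1}^Je_j,\qquad\psi=\sum_{j=J-2D}^{J+2D}e_j,\qquad W=\frac\rho eM+\Gamma\frac\psi eE .$$
The quotients $\rho/e$ and $\psi/e$ are real-valued Laurent polynomials, positive at $1$. So $W$ is balanced and positive at $1$. Expanding,
$$eW=\Big[(2J+1)M+2\Gamma(4D+1)E\Big]-\sum_{|j|\le J}w^jM-\Gamma\sum_{J-2D\le|j|\le J+2D}w^jE .$$
Consider the coefficient of $w^i$, $i\ne0$, in either component. For large $J$ the bracket contributes at most $0$, by the strict negativity in Step 2. The last term always contributes at most $0$. For the middle term there are three cases.

- If $|i|\le J-D$, it contributes exactly $-1$.
- If $|i|>J+D$, it contributes $0$.
- Otherwise it contributes at most $\|M\|_1$. In this case the summand $j=i-l$ occurs in the last term and contributes $-\Gamma(1-t)=-\|M\|_1$.

Since $eW$ vanishes at $1$, it is ZF, and its coefficients of $w^{\pm1}$ are at most $-1$.

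It remains to check positivity. For $|j-J|\le2D$, sum the inequality $e_j\le2e_i+2e_{j-i}$ over $2D\le i<J-2D$. Both $i$ and $j-i$ lie in $[1,J]$, so $(J-4D)e_j\le4\rho$. Hence
$$\psi\le\frac{4(4D+1)}{J-4D}\,\rho .$$
As $\rho/e\ge1$, the matrix $Q_W=(\rho/e)Q_M+\Gamma(\psi/e)Q_E$ is positive definite on $\mathbb T$ for large $J$. ∎

For $\theta>1/2$, the weights used by Banert et al. [2023] give an explicit balanced ZF pair:
$$a=1+(\theta-\tfrac12)(1-w)+\tfrac12(1-w^{-1}),\qquad b=1 .$$
Here $\alpha/e=2\theta-1+e/2$, $\beta/e=1$ and $\gamma/e=\bar w/2-\theta$. The determinant of $Q$ is affine in $e\in[0,4]$, and it is positive at both endpoints when $\chi<4/(1+2\theta)$. This pair can serve as both $M^0$ and $M^2$ in Steps 2 and 3, so the construction is explicit in that range.

## 4. Convergence rates of PDHG

We now turn a balanced pair into a Lyapunov function. For a sequence $z$ and a window length $\ell$, put
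$$\varepsilon_k=\sum_{|j|\le\ell}\|\Delta z_{k+j}\|^2,\qquad\mathcal B_k(z)=\|z_k\|\sqrt{\varepsilon_k}+\varepsilon_k .$$

**Lemma 4.1.** *Let $Z=(a,b)$ be either pair from Theorem 3.4, and fix a sufficiently large $\ell$, depending only on $Z$. Every dissipative sequence $(z_k)_{k\ge1}$ satisfies, for $N\ge n\ge\ell+2$,*
$$\sum_{k=n+1}^N\mathcal I_k^Z(z)+c\|z_N\|^2+c\sum_{k=n+1}^N\|\Delta z_k\|^2\le C\big(\|z_n\|^2+\varepsilon_n+\varepsilon_N\big).$$

*Proof.* The analogue of the numerical error of Li and Shi is
$$\mathbf{NE}_k=\big\langle\Delta x_k,(\tfrac\alpha e\Delta x)_k\big\rangle+\big\langle\Delta y_k,(\tfrac\beta e\Delta y)_k\big\rangle+2\big\langle\Delta y_k,K(\tfrac\gamma e\Delta x)_k\big\rangle .$$
The expression $-2\mathcal I_k^Z-\mathbf{NE}_k$ is a finite linear combination of terms
$$\langle x_{k+i},x_{k+j}\rangle,\qquad\langle y_{k+i},y_{k+j}\rangle,\qquad\langle Kx_{k+i},y_{k+j}\rangle,$$
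with coefficients depending only on $Z$ and $\theta$. By (3.1), its sum over $k$ is zero for every finitely supported sequence and every $K$. Therefore the coefficients sum to zero within each class of terms that are shifts of one another. Two terms of one class differ by a telescoping expression. It follows that, for arbitrary sequences,
$$\mathcal E(k)-\mathcal E(k-1)=-2\mathcal I_k^Z-\mathbf{NE}_k,\tag{4.1}$$
where $\mathcal E(k)$ is a fixed finite combination of terms of the same kind. Take $\ell$ larger than the modulus of every shift that occurs.

Writing each $z_{k+j}$ as $z_k$ plus or minus a sum of increments gives
$$\mathcal E(k)=c_x\|x_k\|^2+c_y\|y_k\|^2+c_{xy}\langle Kx_k,y_k\rangle+O(\mathcal B_k).$$
Test (4.1) on the scalar sequence $x_k=k$, $y_k=0$. The left side is $2c_xk$ plus a constant, and the right side is $2a(1)k$ plus a constant. So $c_x=a(1)$. In the same way, $c_y=b(1)=a(1)$. For a dissipative sequence the cross term is $O(\mathcal B_k)$ by Lemma 2.4. Young's inequality now yields
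$$\tfrac12a(1)\|z_k\|^2-C\varepsilon_k\le\mathcal E(k)\le C(\|z_k\|^2+\varepsilon_k).\tag{4.2}$$

Finally, replace the increments $\Delta z_k$ by zero outside $n<k\le N$. This changes $\sum_{k=n+1}^N\mathbf{NE}_k$ by at most $C(\varepsilon_n+\varepsilon_N)$. For the truncated increments, Parseval's identity, $Q_Z\succ0$ and $\|K\|\le\kappa$ bound the sum below by $c\sum_{k=n+1}^N\|\Delta z_k\|^2$. Summing (4.1) and using (4.2) completes the proof. ∎

**Theorem 4.2.** *Every orbit satisfies*
$$\sup_{N\ge0}\|z_N-z^\star\|^2+\sum_{k\ge1}\big(\|\Delta z_k\|^2+m_k\big)\le C\|z_0-z^\star\|^2 .$$

*Proof.* Let $M=(a,b)$ be as in Theorem 3.4(i). By convexity,
$$
\begin{aligned}
\langle p_k,(ax)_k\rangle&=\langle p_k,x_k\rangle+\sum_{j\ne0}|a_j|\langle p_k,x_k-x_{k-j}\rangle\\
&\ge\langle p_k,x_k\rangle+\sum_{j\ne0}|a_j|\big(f(x_k)-f(x_{k-j})\big),
\end{aligned}
$$
and similarly for $h$. When we sum over $n<k\le N$, only function values with index within $\ell$ of $n$ or $N$ survive. Lemma 2.4 bounds these by $C\mathcal B_n$ or $C\mathcal B_N$. Hence
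$$\sum_{k=n+1}^N\mathcal I_k^M(z)\ge\sum_{k=n+1}^Nm_k-C\big(\mathcal B_n(z)+\mathcal B_N(z)\big).\tag{4.3}$$
Lemma 4.1 and Young's inequality give
$$\|z_N\|^2+\sum_{k=n+1}^N\big(\|\Delta z_k\|^2+m_k\big)\le C\big(\|z_n\|^2+\varepsilon_n+\varepsilon_N\big).\tag{4.4}$$
Take $n=\ell+2$. By Lemma 2.4, the quantities $\|z_n\|^2$ and $\varepsilon_n$, and all terms with index at most $n$, are bounded by $C\|z_0\|^2$. The orbit converges because $\chi<\chi_*(\theta)$, so $\varepsilon_N\to0$. Letting $N\to\infty$ in (4.4) bounds the series. This in turn gives $\varepsilon_N\le C\|z_0\|^2$ for every $N\ge n$, and (4.4) then bounds $\|z_N\|^2$. ∎

## 5. Monotonicity

Theorem 4.2 controls the smallest step. To reach the last one, we repeat its proof for the sequence $\Delta z$, using the pair $W$.

**Theorem 5.1.** *Every orbit satisfies, for all $n\ge1$,*
$$\sup_{N\ge n}\|\Delta z_N\|^2+\sum_{k>n}\big(\|\Delta^2z_k\|^2+m_k'\big)\le C\|\Delta z_n\|^2 .$$

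*Proof.* Let $W=(a,b)$ be as in Theorem 3.4(ii). Introduce the Bregman distances
$$D_k^j=f(x_{k-j})-f(x_k)-\langle p_k,x_{k-j}-x_k\rangle\ge0,$$
and define $\tilde D_k^j$ in the same way from $h$, $y$ and $q$. Note that $D_k^0=0$. Direct expansion gives
$$\langle\Delta p_k,\Delta x_{k-j}\rangle=D_k^{j+1}-D_k^j+D_{k-1}^{j-1}-D_{k-1}^j .\tag{5.1}$$
Multiply by $a_j$ and sum over $j$. With $U_k=\sum_j(a_{j+1}-a_j)D_k^j$, we obtain
$$
\begin{aligned}
\langle\Delta p_k,(a\Delta x)_k\rangle&=\sum_j(a_{j-1}-2a_j+a_{j+1})D_k^j-(U_k-U_{k-1})\\
&\ge D_k^1+D_k^{-1}-(U_k-U_{k-1}).
\end{aligned}
$$
The inequality holds because $a_{j-1}-2a_j+a_{j+1}$ is minus the coefficient of $w^j$ in $ea$. The case $j=0$ of (5.1) reads $\langle\Delta p_k,\Delta x_k\rangle=D_k^1+D_{k-1}^{-1}$. Adding the corresponding relations for $h$ and summing, we find for $N\ge n\ge\ell+2$ that
$$\sum_{k=n+1}^N\mathcal I_k^W(\Delta z)\ge\sum_{k=n+1}^Nm_k'-C\sum_{k\in\{n,N\}}\sum_{|j|\le\ell}\big(D_k^j+\tilde D_k^j\big).$$
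Each Bregman distance is at most its symmetrization, in which the skew-symmetric part of (2.1) cancels. Thus, for $|j|\le\ell$,
$$
\begin{aligned}
D_k^j+\tilde D_k^j&\le\langle s_k-s_{k-j},z_k-z_{k-j}\rangle\\
&=-\langle P(\Delta z_k-\Delta z_{k-j}),z_k-z_{k-j}\rangle\le C\,\mathcal B_k(\Delta z).
\end{aligned}
$$

We have proved (4.3) for the sequence $\Delta z$ and the pair $W$. By Lemma 2.4, this sequence is dissipative and grows by at most a constant factor per step. Its increments tend to zero. These are the only properties used after (4.3) in the proof of Theorem 4.2. That argument therefore gives the present claim for $n=1$. The general case follows by restarting the algorithm at $z_{n-1}$. ∎

Theorem 5.1 implies $N\|\Delta z_N\|^2\le C\sum_{k=1}^N\|\Delta z_k\|^2$. Combining this with Theorem 4.2 answers our first question.

**Theorem 5.2.** *For every $\theta>0$ and $\chi<\chi_*(\theta)$, every orbit on an instance with $\tau\sigma\|F\|^2\le\chi$ satisfies*
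$$\|z_N-z_{N-1}\|^2\le\frac{C\|z_0-z^\star\|^2}{N}\qquad(N\ge1).$$

## 6. Extension: damping in one component

We now show that damping in a single block improves the rate. We then compute the constants for $\theta=1$ and give lower bounds.

### 6.1 The sharp rate

Write $\Phi_k=f(x_k)+\langle Kx_k,y_k\rangle-h(y_k)$ for $k\ge1$. By Lemma 2.4 and Theorem 4.2, $\Phi_k\to0$.

**Lemma 6.1.** *For $k\ge2$,*
$$\Phi_k-\Phi_{k-1}=\|\Delta y_k\|^2-\|\Delta x_k\|^2-\theta\langle K\Delta x_k,\Delta y_k\rangle+\tilde D_k^1-D_k^1,$$
*and $D_k^1+\tilde D_k^1\le m_k'$.*

*Proof.* By the definition of the Bregman distances,
$$\Phi_k-\Phi_{k-1}=\langle p_k+K^\top y_{k-1},\Delta x_k\rangle-D_k^1+\langle Kx_k-q_k,\Delta y_k\rangle+\tilde D_k^1 .$$
Substituting (2.1) gives the identity. The inequality follows from (5.1) with $j=0$. ∎

**Lemma 6.2.** *Let $(r_k)$ and $(m_k)$ be nonnegative sequences with $S_n:=\sum_{k>n}r_k^2<\infty$. Suppose that $S_{k-1}\le Am_k+Br_k^2$ for all $k\ge1$, where $A\ge0$ and $B\ge1$. Then, for $0\le n<N$,*
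$$\sum_{k=n+1}^N(k-n)r_k^2\le A\sum_{k=1}^Nm_k+B\exp(-n/B)\,S_0 .$$

*Proof.* Put $T_n=\sum_{k=n}^{N-1}S_k-A\sum_{k=1}^Nm_k$. Summing the hypothesis over $n<k\le N$ gives
$$T_n\le BS_n=B(T_n-T_{n+1}).$$
Hence $T_0\le BS_0$ and $T_{n+1}\le(1-1/B)T_n$, so $T_n\le B\exp(-n/B)S_0$. It remains to note that $\sum_{k=n}^{N-1}S_k\ge\sum_{k=n+1}^N(k-n)r_k^2$. ∎

**Theorem 6.3.** *Let $\theta>0$ and $0<\chi<\chi_*(\theta)$. There are $c,C>0$, depending only on $\theta$ and $\chi$, with the following property. On every $\nu$-damped instance with $\tau\sigma\|F\|^2\le\chi$, for every saddle point $z^\star$ and all $N\ge1$,*
$$\|z_N-z_{N-1}\|^2\le C\Big(\frac1{N^2}+\frac{\exp(-c\nu N)}N\Big)\|z_0-z^\star\|^2,\tag{6.1}$$
$$\Phi(x_N,y^\star)-\Phi(x^\star,y_N)\le C\Big(\frac1N+\frac{\exp(-c\nu N)}{\sqrt N}\Big)\|z_0-z^\star\|^2.\tag{6.2}$$
*If $f$ is $\mu$-strongly convex, the right side of (6.2) also bounds $\frac\mu2\|x_N-x^\star\|^2$. Along each orbit, $\|z_N-z_{N-1}\|^2$ is $o(1/N)$, and it is $o(1/N^2)$ if $\nu>0$.*

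*Proof.* If $\nu N<1$, then (6.1) follows from Theorem 5.2. Assume $\nu N\ge1$, and put $r_k=\|\Delta z_k\|$. Let $u=x$ in cases (a) and (d) of Definition 2.3, and $u=y$ in cases (b) and (c). We claim that
$$\nu\|u_k\|^2\le C(m_k+r_k^2)\quad(k\ge1),\qquad\nu\|\Delta u_k\|^2\le C(m_k'+\|\Delta^2z_k\|^2)\quad(k\ge2).\tag{6.3}$$
In cases (a) and (b), this is strong monotonicity of the subdifferential. In case (c), the normalized $f$ is $\tau L$-smooth, so cocoercivity gives $\|p_k\|^2\le\tau L\langle p_k,x_k\rangle$. By (2.1),
$$\nu(1+\tau L)\|y_k\|^2\le\|K^\top y_k\|^2\le2\tau L\,m_k+Cr_k^2 .$$
The same computation applies to the differences. Case (d) is symmetric. This proves (6.3).

Use the first line of (2.2) if $u=x$ and the second if $u=y$. With Lemma 2.4, Young's inequality and (6.3), we get
$$|\Phi_k|\le2m_k+Cr_k\|u_k\|\le C(m_k+r_k^2/\nu).\tag{6.4}$$
Lemma 6.1 and Young's inequality also give, for $j\ge2$,
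$$\tfrac12r_j^2\le\pm(\Phi_j-\Phi_{j-1})+C\|\Delta u_j\|^2+m_j',$$
with the plus sign if $u=x$ and the minus sign if $u=y$. Sum over $j>k$. By (6.3) and Theorem 5.1, the last two terms sum to at most $Cr_k^2/\nu$. Together with (6.4), this yields
$$S_{k-1}\le Cm_k+(C/\nu)\,r_k^2\qquad(k\ge1).$$

Apply Lemma 6.2 with $n=\lfloor N/2\rfloor$. Theorem 5.1 bounds its left side below by $cN^2r_N^2$. Theorem 4.2 bounds $\sum m_k$ and $S_0$ by $C\|z_0\|^2$. Therefore
$$N^2r_N^2\le C\big(1+\nu^{-1}\exp(-c\nu N)\big)\|z_0\|^2 .$$
Since $\nu^{-1}\le N$, this proves (6.1).

In normalized variables, the gap in (6.2) is $f(x_N)+h(y_N)$. By Lemma 2.4 and Theorem 4.2 it is at most $C\|z_0\|r_N$, which gives (6.2) after halving $c$. Under strong convexity the gap is at least $\frac\mu2\|x_N-x^\star\|^2$. For the little-$o$ statements, apply (6.1) to the orbit restarted at $z_{\lfloor N/2\rfloor}$, taking $z^\star$ to be its limit. ∎

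### 6.2 The exact constant for equal corrections

**Theorem 6.4.** *Let $\theta=1$ and $\tau\sigma\|F\|^2\le1$, and let $f$ be $\mu$-strongly convex with $\mu>0$. Put $B=2+2/(\tau\mu)$ and $R=\|z_0-z^\star\|_P$. For all integers $0\le n<N$,*
$$\|z_N-z_{N-1}\|_P^2\le\frac{1+2B\exp(-n/B)}{(N-n)^2}R^2,\qquad\mu\|x_N-x^\star\|^2\le\frac{1+2B\exp(-n/B)}{2(N-n)}R^2 .$$

The choice $n=\lceil B\log N\rceil$ gives the asymptotic bounds of Section 1.2, with $o(1)=O(B\log N/N)$.

*Proof.* Here $P$ is symmetric and positive semidefinite. In this proof, put $\nu=\tau\mu$, $r_k=\|\Delta z_k\|_P$ and $t_k=\Delta y_k-K\Delta x_k$. Since $\|K\|\le1$, both $\|t_k\|$ and $\|\Delta x_k-K^\top\Delta y_k\|$ are at most $r_k$. Expanding squares, as in [Li and Shi, 2024], gives
$$2m_k=\|z_{k-1}\|_P^2-\|z_k\|_P^2-r_k^2,\qquad0\le2m_k'\le r_{k-1}^2-r_k^2 .\tag{6.5}$$
Thus $r_k$ is nonincreasing, $S_0\le R^2$, and $2\sum_{k=1}^Nm_k\le R^2-\|z_N\|_P^2$.

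For $k\ge2$ we have $\Delta q_k=K\Delta x_k-\Delta t_k$ and $\langle\Delta q_k,\Delta y_k\rangle\ge0$. Hence
$$\langle K\Delta x_k,\Delta y_k\rangle\ge\langle\Delta t_k,t_k+K\Delta x_k\rangle\ge\tfrac12\big(\|t_k\|^2-\|t_{k-1}\|^2\big)-\tfrac12\|\Delta x_k\|^2 .$$
Using Lemma 6.1, this inequality, and $\nu\|\Delta x_k\|^2\le m_k'$, we obtain
$$
\begin{aligned}
\Phi_k-\Phi_{k-1}&\ge r_k^2-2\|\Delta x_k\|^2+\langle K\Delta x_k,\Delta y_k\rangle-m_k'\\
&\ge r_k^2+\tfrac12\big(\|t_k\|^2-\|t_{k-1}\|^2\big)-\Big(1+\frac5{2\nu}\Big)m_k' .
\end{aligned}
$$
Sum over all indices beyond a given $k\ge1$. By (6.5),
$$S_k\le-\Phi_k+\Big(1+\frac5{4\nu}\Big)r_k^2 .$$
The first line of (2.2), together with $h(y_k)\le\langle q_k,y_k\rangle$ and $f(x_k)\ge\frac\nu2\|x_k\|^2$, gives
$$-\Phi_k\le m_k-\frac\nu2\|x_k\|^2+r_k\|x_k\|\le m_k+\frac{r_k^2}{2\nu}.$$
Therefore $S_{k-1}\le m_k+Br_k^2$. Lemma 6.2 and the monotonicity of $r_k$ yield
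$$\|z_N\|_P^2+(N-n)^2r_N^2\le\big(1+2B\exp(-n/B)\big)R^2 .$$
This contains the first bound. The second follows from $\nu\|x_N\|^2\le m_N\le r_N\|z_N\|_P$ and the arithmetic–geometric mean inequality. ∎

### 6.3 Lower bounds

**Theorem 6.5.** *Let $\theta,\chi>0$.*

*(i) For every $\nu\in[0,1]$ and $N\ge1$, there are a $\nu$-damped instance with $\tau\sigma\|F\|^2\le\chi$ and a starting point with $\|z_0-z^\star\|=1$ such that*
$$\|z_N-z_{N-1}\|^2\ge\max\Big\{\frac1{N^2},\ \frac{c\exp(-\nu N)}N\Big\}.$$

*(ii) The leading constant $1$ in the first bound of Theorem 6.4 is optimal. The worst-case order $1/N$ for $\|x_N-x^\star\|^2$ in Theorems 6.3 and 6.4 is also optimal.*

*(iii) If $\chi>\chi_*(\theta)$, then some orbit with $\tau\sigma\|F\|^2\le\chi$ has $z_N-z_{N-1}\not\to0$. For $\theta>1/2$, this also holds at $\chi=\chi_*(\theta)$.*

*Proof.* For (i) and (ii), take $d_1=d_2=1$, $\tau=\sigma=1$ and $f(x)=\frac\nu2x^2$.

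First let $F=0$, $g^\star(y)=|y|/N$ and $z_0=(0,1)$. Each of the first $N$ steps has length $1/N$, and the two norms coincide. This gives the first term in (i) and the first claim in (ii).

Next let $F=t$ and $g^\star=0$. The iteration is linear, with matrix
$$T=\begin{pmatrix}1+\nu&0\\-(1+\theta)t&1\end{pmatrix}^{-1}\begin{pmatrix}1&-t\\-\theta t&1\end{pmatrix}.$$
We have $\det T=(1-\theta t^2)/(1+\nu)$ and $\det(T-I)=t^2/(1+\nu)$. Choose $t^2=c_0/N$ with $c_0=\min\{\chi,1/(2\theta)\}$. The squared norm of a $2\times2$ matrix is at least the modulus of its determinant. Since $\Delta z_N=T^{N-1}(T-I)z_0$, some unit vector $z_0$ satisfies
$$\|\Delta z_N\|^2\ge t^2(1-\theta t^2)^{N-1}(1+\nu)^{-N}\ge\frac{c_0\exp(-\nu N)}{2N}.$$
This proves (i).

The eigenvalues $\lambda$ of $T$ solve
$$\big((1+\nu)\lambda-1\big)(\lambda-1)+t^2\big((1+\theta)\lambda-\theta\big)=0 .$$
Fix $\nu>0$. For large $N$ we may choose $t$, with $t^2\sim\nu/N$, so that $\lambda=1-1/N$ is an eigenvalue. A unit eigenvector satisfies $((1+\nu)\lambda-1)x_0=-ty_0$. Starting there gives $\nu x_N^2\sim\exp(-2)/N$, which completes (ii).

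For (iii), suppose that $\Delta z_N\to0$ on all instances with $\tau\sigma\|F\|^2\le\chi$. Sections 3 and 4 used convergence only to exclude periodic orbits and to obtain $\varepsilon_N\to0$. So Theorem 4.2 holds for every bound smaller than $\chi$. Each such orbit is then bounded, and its cluster points are fixed points of the iteration, hence saddle points. Restarting Theorem 4.2 near a cluster point shows that the orbit converges. Thus $\chi\le\chi_*(\theta)$. The endpoint statement follows from Theorem 2.2. ∎

## 7. Conclusion and discussion

The last-iterate rate of Li and Shi does not depend on the two corrections being equal. It holds for every $\theta>0$ and every step-size product below the convergence threshold. For $\theta>1/2$, it holds on all instances with $\tau\sigma\|F\|^2\le\chi$ if and only if $\chi<4/(1+2\theta)$. Damping in one component improves the rate to $O(1/N^2)$ without any change to the algorithm. The strength of the damping affects only the length of the initial transient.

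Some questions remain. For $\theta\le1/2$, we have not computed $\chi_*(\theta)$ or treated the threshold itself, and our constants come from a compactness argument. We have identified a sharp leading constant only for the step length in Theorem 6.4. It would also be interesting to know whether Theorem 5.1 extends to couplings that are not bilinear, where the frequency-domain description is no longer available.

## References

- S. Banert, M. Upadhyaya and P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.
- A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
- D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.* 42, 2017.
- N. Golowich, S. Pattathil and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. arXiv:2010.13724, 2020.
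- G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.* 30, 2020.
- B. He, Y. You and X. Yuan. On the convergence of primal-dual hybrid gradient algorithm. *SIAM J. Imaging Sci.* 7, 2014.
- B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.
- X. Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.
- A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
- B. Li and B. Shi. Understanding the PDHG algorithm via high-resolution differential equations. arXiv:2403.11139, 2024.
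- Y. Li and M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139, 2022.
- K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.
- H. Lu and J. Yang. On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061, 2022.
- Y. Ma, X. Cai, B. Jiang and D. Han. Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984, 2023.
- P. Seiler and J. Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468, 2020.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- R. J. Tibshirani and J. Taylor. The solution path of the generalized lasso. *Ann. Statist.* 39, 2011.
- M. Upadhyaya. The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.
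- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
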